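# One Output Distribution Determines a ReLU Network with Generic Beta Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a ReLU neural network (NN) can be recovered from the cumulative distribution function (cdf) of its scalar output, when the input distribution is known but no input is observed. For piecewise polynomial input densities, under which this cdf can be computed exactly, it cannot. We show that an arbitrarily small change of the input distribution can reverse the answer. For independent Beta inputs with parameters outside one set of measure zero, two ReLU NNs with the same output cdf are the same function. This holds in every input dimension and for all depths, widths and weights. The same is true after the Beta density is multiplied by an entire function, such as a polynomial or a Gaussian mixture density, and admissible parameters can be written down explicitly. As a consequence, a ReLU NN of unknown architecture can be estimated consistently from noisy outputs alone.

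## 1. Introduction

A trained NN is a deterministic function $f$, but its input $X$ is often noisy. Uncertainty propagation studies the resulting random output

$$Y=f(X).$$

Kofnov et al. (2025) compute the cdf of $Y$ exactly when $f$ is a ReLU NN and the probability density function (pdf) of $X$ is piecewise polynomial on a hyperrectangle. For other continuous pdfs they give convergent upper and lower bounds. Their leading example reduces a network with two Beta-distributed inputs to a single exact curve.

We study how much of the network such a curve retains. One would expect very little. The cdf records the probability of each region $\{f\le y\}$, but not its shape or location. Even for linear $f$, recovery from the laws of $X$ and $Y$ is delicate (Balabdaoui et al., 2025). For piecewise affine generative models, Kivva et al. (2022, Section 3.1) consider identifiability unlikely without further assumptions once there are more inputs than outputs.

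We show that for almost every Beta input the curve retains the entire function. We also show that the integer Beta parameters used for exact computation are among the exceptions.

## 2. Statement of the Problem

Let $K=[0,1]^d$; other hyperrectangles are handled by rescaling. We use only one property of a ReLU NN $f:K\to\mathbb R$: it is continuous, and at each point it equals one of finitely many affine functions, its *pieces*. Leaky ReLU, convolutional and max-pooling networks are therefore included. Two NNs are regarded as equal if they agree on $K$.

Let $X$ have a known pdf $\phi$ on $K$, and put

$$F_f(y)=\mathbb P\big(f(X)\le y\big).$$

We say that $\phi$ *identifies ReLU NNs* if $F_f=F_g$ implies $f=g$, for all ReLU NNs $f$ and $g$ of any architectures.

**Our contributions:**

1. We prove that almost every product of Beta pdfs identifies ReLU NNs, and we give explicit examples. The cdf on an interval already determines the network wherever its values lie in that interval.
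2. We show that every polynomial pdf and every truncated Gaussian mixture is a limit, in total variation, of pdfs that identify ReLU NNs.
3. We show that no piecewise polynomial pdf identifies ReLU NNs. For $d\ge2$, neither does any Gaussian mixture with a common covariance matrix.
4. We construct an estimator that converges uniformly to the network and uses only noisy outputs.

## 3. Our Identification Approach

### 3.1 Identification from the output cdf

Write $h_{2i-1}(x)=x_i$ and $h_{2i}(x)=1-x_i$ for $i=1,\dots,d$.

**Definition 3.1 (Beta-type pdf).** A pdf on $K$ is of *Beta type* if

$$\phi(x)=\rho(x)\prod_{j=1}^{2d}h_j(x)^{a_j},$$

where all $a_j>-1$ and $\rho$ extends to an entire function on $\mathbb C^d$.

A constant $\rho$ gives independent Beta inputs. Other choices of $\rho$ allow dependence.

**Definition 3.2 (Free exponents).** The exponents $a_1,\dots,a_{2d}$ are *free* if the numbers $e^{i\pi a_j}$ are algebraically independent over $\mathbb Q$.

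Almost every exponent vector is free, because each of the countably many nonzero rational polynomials vanishes on a null subset of the torus. For explicit examples, take

$$a_j=k_j+\varepsilon\sqrt{p_j}/\pi, \tag{1}$$

with integers $k_j$, distinct primes $p_j$ and a rational $\varepsilon\ne0$. The algebraic numbers $i\varepsilon\sqrt{p_j}$ are linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, their exponentials are algebraically independent, so these exponents are free.

**Theorem 3.3 (The cdf determines the network).** *Let $X$ have a Beta-type pdf with free exponents, and let $f,g$ be ReLU NNs. If $F_f=F_g$ on an interval $(y_0,y_1)$, then*

$$\max\{y_0,\min\{f,y_1\}\}=\max\{y_0,\min\{g,y_1\}\}\quad\text{on }K.$$

*In particular, $F_f=F_g$ on $\mathbb R$ implies $f=g$.*

The proof is in Appendix A.1. The condition on the exponents involves neither $\rho$ nor the networks. For several outputs, the theorem applies to each marginal cdf.

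**Remark 3.4.** Let $\rho$ be a polynomial pdf, or a Gaussian mixture truncated to $K$. Take $k_j=0$ in (1) and normalize. The resulting pdfs identify ReLU NNs, and by dominated convergence they tend to $\rho$ in total variation as $\varepsilon\to0$.

Theorem 3.3 rests on the following statement about hyperplanes.

**Theorem 3.5 (Independence of cell probabilities).** *Let $X$ be as in Theorem 3.3, and let $\ell_1,\dots,\ell_m$ be nonconstant affine functions. The hyperplanes $\{\ell_k=t\}$ cut $K$ into cells. For all but finitely many $s$, the probabilities of these cells, as functions of $t$ near $s$, are linearly independent over $\mathbb Q$.*

The proof occupies Appendix B. It has three steps.

**Continuation.** We continue a supposed linear relation through complex values of $t$. Parts of a cell that cross a facet hyperplane of $K$ acquire a factor $e^{i\pi a_j}$, which produces further relations. None of them can say that $K$ has probability zero.

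**Specialization.** This restriction makes certain determinants vanish. They are polynomials in the $e^{i\pi a_j}$ with *integer* coefficients, whatever the real weights of the networks. For free exponents they vanish identically, so we may differentiate them at the point where all factors equal 1.

**Evaluation.** The differentiated identities force a rational function attached to the relation, its canonical form, to vanish at a point that we are free to choose. Hence the relation is trivial.

### 3.2 Input distributions that do not identify the network

**Theorem 3.6.** *Suppose that on some open ball in $K$ the input pdf coincides with*

*(a) a polynomial, or*

*(b) a finite mixture of Gaussian pdfs with a common covariance matrix, where $d\ge2$.*

*Then for every ReLU NN $f$ and every $\varepsilon>0$ there are two distinct ReLU NNs, both within $\varepsilon$ of $f$ on $K$, that have the same output cdf.*

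The proof is in Appendix A.2. Case (a) includes every input in the exact cdf theorem of Kofnov et al. (2025). Case (b) includes Gaussian kernel density estimates, which appear in their experiments. Thus removing the global symmetries of the input law is not enough.

**Remark 3.7.** Theorem 3.3 does not extend to all continuous functions. If $\Phi$ is the cdf of $X_1$, then $X_1$ and $\Phi^{-1}(1-\Phi(X_1))$ have the same law.

### 3.3 Application to estimation without inputs

Let $Y_1,\dots,Y_n$ be independent copies of $f(X)+Z$. The noise $Z$ is independent of $X$ and has any known law, possibly $Z=0$. Let $\mathcal F_k$ consist of the ReLU NNs with at most $k$ layers, at most $k$ neurons per layer, and all parameters in $[-k,k]$.

Call $g$ *compatible* if the cdf of $g(X)+Z$ is uniformly within $\sqrt{(\log n)/n}$ of the empirical cdf. Let $\hat f_n$ be a compatible element of the first class $\mathcal F_k$ that contains one, and $\hat f_n=0$ if no class does.

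**Theorem 3.8.** *If $X$ has a Beta-type pdf with free exponents, then for every ReLU NN $f$,*

$$\sup_{x\in K}|\hat f_n(x)-f(x)|\to0\quad\text{almost surely.}$$

The proof is in Appendix A.3.

## 4. Examples

**Example 4.1.** The Iris example of Kofnov et al. (2025) has $\mathrm{Beta}(2,2)$ and $\mathrm{Beta}(3,2)$ inputs. Their product pdf is $72x_1(1-x_1)x_2^2(1-x_2)$. For a set $S$ of integers, define

$$f_S(x)=\sum_{k\in S}\mathrm{ReLU}\Big(\tfrac1{20}-\big|x_1-\tfrac k{10}\big|-\big|x_2-\tfrac12\big|\Big).$$

The sets $\{1,4,6,7\}$ and $\{2,3,5,8\}$ both have four elements, sum 18 and sum of squares 102. The pdf is quadratic in $x_1$, so the two networks have exactly the same cdf. They are not related by the symmetry $x_1\mapsto1-x_1$.

**Example 4.2.** Replace these inputs by independent variables

$$X_1\sim\mathrm{Beta}\Big(2+\tfrac{\varepsilon\sqrt2}{\pi},\,2+\tfrac{\varepsilon\sqrt3}{\pi}\Big),\qquad X_2\sim\mathrm{Beta}\Big(3+\tfrac{\varepsilon\sqrt5}{\pi},\,2+\tfrac{\varepsilon\sqrt7}{\pi}\Big),$$

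with any rational $0<\varepsilon<1$. Now no two distinct ReLU NNs on $[0,1]^2$ have the same cdf.

## 5. Related Work

Krapf et al. (2024) and Kofnov et al. (2025) treat the forward problem, from a network to its output law. Rolnick and Kording (2020) and Phuong and Lampert (2020) study when the function computed by a ReLU NN determines its parameters. Our result supplies the preceding step, from the output law to the function.

Recovering $f$ from the laws of $X$ and $Y$ is known as unlinked regression. Identification is known for monotone functions (Rigollet and Weed, 2019; Balabdaoui et al., 2021), for gradients of convex functions (Slawski and Sen, 2022), and for linear functions under suitable inputs (Azadkia and Balabdaoui, 2024). The closest result is Theorem 5 of Balabdaoui et al. (2025). It identifies a *linear* $f$ when the inputs are one noncentered Gaussian and independent Gamma variables whose shape parameters have distinct subset sums. We also impose an arithmetic condition on shape parameters, but we cover all continuous piecewise affine functions.

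For Gaussian mixture inputs, Kivva et al. (2022) identify injective piecewise affine generators up to an affine map. Wu (2026) studies such generators under algebraic symmetry-breaking conditions. These works also treat the input law as unknown, whereas we take it as given. In exchange, we need a single output and no condition on the network.

Our tools come from the theory of hypergeometric integrals over hyperplane arrangements (Aomoto and Kita, 2011). Determinant formulas there show that bounded chambers are distinguished by a full basis of integrands (Markov et al., 1998). We have only one integrand and one moving parameter. Lemma B.6 is modeled on the construction of eigenvectors of Gauss–Manin operators from critical points (Varchenko, 2011). The rational function it uses is the canonical form of Arkani-Hamed et al. (2017), and Lemma B.1(a) is the linear precision of Wachspress coordinates (Warren, 1996).

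## 6. Conclusion

For almost every Beta input, the output cdf determines a ReLU NN completely, while for piecewise polynomial inputs it does not. Our results give neither a rate of convergence nor an efficient algorithm. We also do not know whether freeness can be weakened to linear independence of $1,a_1,\dots,a_{2d}$ over $\mathbb Q$, or whether an analogous theorem holds for tanh networks.

## A. Proof of Theorems

### A.1 Theorem 3.3

Let $\ell_1,\dots,\ell_m$ be the nonconstant pieces of $f$ and $g$. Take $s\in(y_0,y_1)$ that is neither exceptional in Theorem 3.5 nor the value of a constant piece. For $t$ in a small interval $I$ around $s$, the open cells $P_t$ keep their sign patterns (Appendix B.1).

The set $\{(x,t):t\in I,\ x\in P_t\}$ is convex. Neither $f(x)-t$ nor $g(x)-t$ vanishes on it, so both have constant sign there. Therefore

$$0=F_f(t)-F_g(t)=\sum_P c_P\,\mathbb P(X\in P_t),\qquad t\in I,$$

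where $c_P\in\{-1,0,1\}$ is the value of $\mathbf 1_{\{f\le s\}}-\mathbf 1_{\{g\le s\}}$ on $P_s$. Theorem 3.5 gives $c_P=0$ for every $P$.

Thus $\{f\le s\}$ and $\{g\le s\}$ agree up to a Lebesgue null set for all but finitely many $s\in(y_0,y_1)$. If the two clipped networks differed at a point, some such $s$ would lie strictly between the values of $f$ and $g$ there. By continuity it would do so on a set of positive volume, a contradiction. ∎

### A.2 Theorem 3.6

Let $x_0$ be the center of the ball. Compose $f$ with a univariate ReLU NN that is within $\varepsilon/2$ of the identity and constant near $f(x_0)$. This gives a ReLU NN $f_0$ that equals a constant $c_0$ near $x_0$.

We will find finitely many volume-preserving affine maps $A_\kappa$ with signs $\epsilon_\kappa=\pm1$. The points $A_\kappa(0)$ will be distinct and as close to $x_0$ as we wish, and

$$\sum_\kappa\epsilon_\kappa\,\phi(A_\kappa\xi)=0\quad\text{for }\xi\text{ near }0. \tag{2}$$

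Given these maps, put $b(\xi)=\mathrm{ReLU}(\delta-\|\xi\|_1)$ and $f_\pm=f_0+\sum_{\epsilon_\kappa=\pm1}b\circ A_\kappa^{-1}$. For small $\delta<\varepsilon/2$ the bumps have disjoint supports, on which $f_0=c_0$. So $f_+\ne f_-$, and for every bounded measurable $\psi$,

$$\mathbb E\psi(f_+(X))-\mathbb E\psi(f_-(X))=\int\big[\psi(c_0+b(\xi))-\psi(c_0)\big]\sum_\kappa\epsilon_\kappa\phi(A_\kappa\xi)\,d\xi=0.$$

*(a)* We use Prouhet's classical construction. Let the polynomial have degree $k$, and fix a short vector $p\neq0$. For $S\subseteq\{0,\dots,k\}$ put $A_S\xi=x_0+\xi+\sum_{l\in S}2^lp$, with sign $(-1)^{|S|}$. The sum in (2) is a $(k+1)$-fold finite difference, so it vanishes.

*(b)* After a linear change of coordinates, $\phi$ is locally a sum of radial functions with distinct centers $\mu_1,\dots,\mu_k$. Choose rotations $O_0,\dots,O_k$ near the identity and a vector $c$ near $x_0+\sum_l\mu_l$. For each permutation $\sigma$ of $\{0,\dots,k\}$, define an isometry $A_\sigma$, with sign $\operatorname{sgn}\sigma$, by

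$$A_\sigma^{-1}x=O_{\sigma(0)}x+\sum_{l=1}^kO_{\sigma(l)}\mu_l-c.$$

Exchanging $\sigma(0)$ and $\sigma(l)$ reverses the sign and leaves $A_\sigma^{-1}\mu_l$ unchanged. Since $|A_\sigma\xi-\mu_l|=|\xi-A_\sigma^{-1}\mu_l|$, each radial component cancels in (2).

The points $A_\sigma(0)=O_{\sigma(0)}^{-1}\big(c-\sum_lO_{\sigma(l)}\mu_l\big)$ lie near $x_0$. For $\sigma\ne\sigma'$, the analytic function $A_\sigma(0)-A_{\sigma'}(0)$ on the connected manifold $SO(d)^{k+1}\times\mathbb R^d$ is not identically zero. If $\sigma(0)\ne\sigma'(0)$, this is seen by taking distinct rotations and varying $c$. Otherwise, it is seen by varying one rotation that multiplies different centers in the two sums. A generic choice therefore makes the points distinct. ∎

### A.3 Theorem 3.8

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) shows that $f$ fails to be compatible with probability at most $2n^{-2}$. Fix $k$ with $f\in\mathcal F_k$. By the Borel–Cantelli lemma, almost surely both $f$ is compatible and $\hat f_n\in\mathcal F_k$ for all large $n$.

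The class $\mathcal F_k$ is compact in $C(K)$. Let $g\in\mathcal F_k$ be a limit point of $(\hat f_n)$. The cdfs belonging to $\hat f_n$ and $f$ differ by at most $2\sqrt{(\log n)/n}$, so $g(X)+Z$ and $f(X)+Z$ have the same law.

The characteristic function of $Z$ is nonzero near 0. Hence those of $g(X)$ and $f(X)$ agree near 0. Both are entire, so they agree everywhere, and Theorem 3.3 gives $g=f$. ∎

## B. Independence of the Cell Probabilities

### B.1 Preliminary results

**Vertices of polyhedral functions.** A *polyhedral function* is a complex linear combination of indicators of convex polyhedra in $\mathbb R^d$. We identify functions that agree almost everywhere.

Let $\mathcal C$ be the span of the indicators of polyhedral cones with apex 0, modulo the span of those cones that contain a line. For a polyhedral function $w$ and a point $p$, let $[w]_p\in\mathcal C$ be the class of $\xi\mapsto\lim_{\varepsilon\downarrow0}w(p+\varepsilon\xi)$. We call $p$ a *vertex* of $w$ if $[w]_p\ne0$. We use three published facts.

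**(F1)** A polyhedral function with bounded support is a linear combination of indicators of simplices spanned by its vertices (Akopyan et al., 2017, Theorem 1′). In particular, its support lies in the convex hull of its vertices, and it is zero if they lie in a hyperplane.

**(F2)** There is an injective linear map $L$ from $\mathcal C$ to rational functions, sending the cone generated by a basis $b_1,\dots,b_d$ to $|\det(b_1,\dots,b_d)|/\prod_k(-b_k\cdot\theta)$. For $w$ with bounded support, Brion's formula

$$\int w(x)e^{\theta\cdot x}dx=\sum_pe^{\theta\cdot p}\,L[w]_p(\theta)$$

holds, and an expansion of this form is unique (Akopyan et al., 2017, Section 4 and Lemmas 6–7).

**(F3)** Polarity, $C\mapsto\{\theta:\theta\cdot x\le0\text{ on }C\}$, extends to a linear involution on the span of the indicators of closed polyhedral cones (Barvinok, 2002, Section IV.1).

Polarity exchanges lower-dimensional cones with cones containing a line, so it induces an automorphism of $\mathcal C$. Composing it with $L$ gives an injective linear map $\Omega$ on $\mathcal C$. For a basis $b_1,\dots,b_d$,

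$$\Omega\big(\{x:b_k\cdot x\ge0\ \forall k\}\big)(z)=\frac{|\det(b_1,\dots,b_d)|}{\prod_k b_k\cdot z}. \tag{3}$$

For $w$ with bounded support, define its *canonical form* by $\Omega_w(z)=\sum_p\Omega([w]_p)(z-p)$.

**Lemma B.1.** *(a) For every affine function $h$, we have $h(z)\Omega_w(z)=\sum_ph(p)\,\Omega([w]_p)(z-p)$.*

*(b) If $\Omega_w\equiv0$, then $w=0$.*

*Proof.* (a) By linearity, we may take $w$ to be the indicator of a simplex, with vertices $p_k$ and barycentric coordinates $\lambda_k$. By (3), the term of $\Omega_w$ at $p_k$ is $c\lambda_k(z)/\prod_l\lambda_l(z)$, where $c=1/(d!\,\mathrm{vol})$ does not depend on $k$. Now use $\sum_k\lambda_k=1$ and $\sum_kh(p_k)\lambda_k=h$.

(b) The terms at vertices $p'\ne p$ are combinations of functions of the form (3), evaluated at $z-p'$. At most $d-1$ factors of each denominator vanish at $z=p$. Hence $\varepsilon^d\Omega_w(p+\varepsilon\xi)\to\Omega([w]_p)(\xi)$ for generic $\xi$. Since $\Omega$ is injective, $w$ has no vertices, and (F1) applies. ∎

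**The moving arrangement.** We call $t$ the *time*. Let $\mathcal A_t$ consist of the fixed hyperplanes $H_j=\{h_j=0\}$ and the *walls* $\{\ell_k=t\}$. Solving $d$ of these equations with independent normals gives an affine map $v:\mathbb R\to\mathbb R^d$, which we call a *track*. There are finitely many tracks.

A time is *critical* if at that time some track lies on one of the hyperplanes on which it does not lie at all times. The set $T$ of critical times is finite. All other times are *regular*, and the components of $\mathbb R\setminus T$ are the *regular intervals*. At a regular time $t$, the points $v(t)$ are distinct and are exactly the vertices of $\mathcal A_t$.

Fix a sign for each hyperplane. The recession cone of the resulting polyhedron does not depend on $t$, and its vertices are the points $v(t)$ that satisfy its inequalities. On a regular interval, these tracks and their incidences with the hyperplanes do not change. Each bounded chamber therefore persists throughout the interval, with the same face lattice and the same cones at its vertices.

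For regular $t$, let $W_t$ be the span of the indicators of the bounded chambers of $\mathcal A_t$. The *data* of $w\in W_t$ is the family $([w]_{v(t)})_v$, indexed by tracks. By (F1), the data determine $w$.

Let $P$ be a bounded chamber at a regular time $s$. Choose a triangulation of $P$ without new vertices that depends only on the face lattice, such as a pulling triangulation. It persists throughout the regular interval of $s$. For a simplex $\sigma$ of this triangulation, with tracks $v_0,\dots,v_d$, put

$$x_\sigma(\lambda,t)=\sum_k\lambda_kv_k(t),\qquad\lambda\in\Delta,$$

where $\Delta$ is the standard simplex. Let $\sigma(t)$ be the image of this map and $J_\sigma(t)$ its Jacobian determinant. Then $J_\sigma$ is a polynomial, and we order the tracks so that $J_\sigma(s)>0$.

**Lemma B.2.** *For every regular $t$, the function $w_t=\sum_\sigma\operatorname{sgn}J_\sigma(t)\,\mathbf 1_{\sigma(t)}$ belongs to $W_t$ and has the same data as $\mathbf 1_P$.*

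*Proof.* Consider the map $P\to\mathbb R^d$ that is affine on each simplex and sends $v(s)$ to $v(t)$. Its Brouwer degree over almost every $x$ is $w_t(x)$. The tracks of a facet of $P$ stay on the hyperplane of that facet, so $\partial P$ is mapped into the hyperplanes of $\mathcal A_t$. The degree is therefore constant on chambers. It has bounded support, so $w_t\in W_t$.

Let $(u_v)$ be the data of $\mathbf 1_P$. The function

$$\int w_t\,e^{\theta\cdot x}dx=\sum_\sigma J_\sigma(t)\int_\Delta e^{\theta\cdot x_\sigma(\lambda,t)}d\lambda$$

is entire in $t$. Near $s$ it equals $\sum_ve^{\theta\cdot v(t)}L(u_v)(\theta)$ by (F2), so the two agree for all $t$. Uniqueness in (F2) gives the claim. ∎

Thus the space $V$ of all data is the same at every regular time. For $u\in V$, write $u_v$ for its entry at the track $v$, and $u(t)\in W_t$ for the function with data $u$. Lemma B.2 also shows that if $u(t)$ is integer-valued at one regular time, then it is integer-valued at all of them. We fix a basis of $V$ given by the bounded chambers at one regular time.

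Put $\nu=\dim V$, and let $e\in V$ be the data of $\mathbf 1_K$. Then $e(t)=\mathbf 1_K$ for all regular $t$.

**Cuts.** For regular $t$, define $C_j^t:V\to V$ by $(C_j^tu)(t)=\mathbf 1_{\{h_j<0\}}u(t)$. The chambers of the fixed hyperplanes alone are called *boxes*. For a box $B$, define $C_B^t$ in the same way, using $\mathbf 1_B$. These operators have integer matrices and depend only on the regular interval of $t$.

If $h_j$ is nonconstant along a track $v$, let $\tau_j(v)\in T$ be the time at which $v$ meets $H_j$. Write $\chi_{s,t}:T\to\{0,1\}$ for the indicator of the critical times between $s$ and $t$.

**Lemma B.3.** *For each $j$ and each $\zeta:T\to\mathbb C$ there is a unique linear map $D_j[\zeta]:V\to V$ such that*

$$(D_j[\zeta]u)_v=\begin{cases}\zeta(\tau_j(v))\,u_v&\text{if }h_j\text{ is nonconstant along }v,\\0&\text{if }h_j\text{ is a nonzero constant along }v.\end{cases}$$

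*It depends linearly on $\zeta$, and for regular $s,t$,*

$$D_j[\chi_{s,t}]=C_j^t(1-C_j^s)+(1-C_j^t)C_j^s. \tag{4}$$

*Proof.* By (F1), an element of $V$ is determined by its entries at the tracks not contained in $H_j$. This gives uniqueness. At such a track, $C_j^t$ multiplies the entry by $\mathbf 1[h_j(v(t))<0]$. The right side of (4) therefore keeps the entry exactly when $v$ crosses $H_j$ between $s$ and $t$, which proves (4). For fixed $s$, the functions $\chi_{s,t}$ span all functions on $T$. This gives existence and linearity. ∎

**Analytic continuation.** Put $\omega=\rho\prod_j|h_j|^{a_j}$, a locally integrable function on $\mathbb R^d$. For regular $s$, define

$$\mathcal N_s=\Big\{u\in V:\int u(t)\,\omega\,dx=0\text{ for all }t\text{ near }s\Big\}.$$

Since $\int_K\omega=1$, we have $e\notin\mathcal N_s$.

For $q\in\mathbb C^{2d}$ and boxes $B,B'$, let $q^{B,B'}$ be the product of those $q_j$ for which $H_j$ separates $B$ from $B'$. Define

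$$U^{s,t}(q)=\sum_{B,B'}q^{B,B'}\,C_{B'}^tC_B^s.$$

This is a matrix of integer polynomials in $q$. From the definition and (4),

$$U^{s,t}(q)e=e,\qquad U^{s,t}(\mathbf 1)=\mathrm{id},\qquad\frac{\partial U^{s,t}}{\partial q_j}(\mathbf 1)=D_j[\chi_{s,t}], \tag{5}$$

where $\mathbf 1=(1,\dots,1)$. Let $q^*_j=e^{i\pi a_j}$.

**Lemma B.4.** *For all regular $s,t$, the map $U^{s,t}(q^*)$ sends $\mathcal N_s$ into $\mathcal N_t$.*

*Proof.* We may assume $s\ne t$. Let $P$ be a bounded chamber at time $s$, contained in the box $B$. Let $u^P$ be its data, and triangulate it as above. Choose $\delta>0$ so that $(s-\delta,s+\delta)$ contains no critical time.

For a simplex $\sigma$ and $\lambda$ in the interior of $\Delta$, put $\gamma_j(\lambda,r)=\pm h_j(x_\sigma(\lambda,r))$, with the sign that $h_j$ has on $B$. This is a real affine function of $r$, positive on $(s-\delta,s+\delta)$. Hence

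$$\gamma_j(\lambda,r)=\gamma_j(\lambda,s)\big(1+\beta(r-s)\big)$$

for some real $\beta=\beta_j(\lambda)$ with $|\beta|\le1/\delta$. Using principal powers, define

$$\Psi_P(r)=\sum_\sigma J_\sigma(r)\int_\Delta\rho(x_\sigma(\lambda,r))\prod_j\gamma_j(\lambda,r)^{a_j}\,d\lambda$$

on the connected open set $G=(\mathbb C\setminus\mathbb R)\cup(s-\delta,s+\delta)$.

On $G$, the factor $1+\beta(r-s)$ avoids $(-\infty,0]$. On compact subsets of $G$, its modulus is bounded above and away from zero, uniformly in $\beta$. The integrand is thus locally dominated by a multiple of the integrable function $\prod_j\gamma_j(\lambda,s)^{a_j}$. So $\Psi_P$ is holomorphic on $G$. For real $r$ near $s$ it equals $\int u^P(r)\,\omega$.

Take $t'$ near $t$ with all $J_\sigma(t')\ne0$. Let $r=t'+i\varepsilon\operatorname{sgn}(s-t)$ with $\varepsilon\downarrow0$. If $\gamma_j(\lambda,t')<0$, the slope of $\gamma_j(\lambda,\cdot)$ has the sign of $s-t$, so $\operatorname{Im}\gamma_j(\lambda,r)>0$. In that case

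$$\gamma_j(\lambda,r)^{a_j}\to q_j^*\,|\gamma_j(\lambda,t')|^{a_j}.$$

If $\gamma_j(\lambda,t')>0$, the same limit holds without the factor $q_j^*$.

We have $|\gamma_j(\lambda,r)|\ge|\gamma_j(\lambda,t')|$. Moreover, $\prod_{a_j<0}|\gamma_j(\lambda,t')|^{a_j}$ is integrable because $J_\sigma(t')\neq0$. Dominated convergence, a change of variables and Lemma B.2 give

$$\Psi_P(r)\to\sum_{B'}(q^*)^{B,B'}\int_{B'}u^P(t')\,\omega=\int\big(U^{s,t}(q^*)u^P\big)(t')\,\omega.$$

Now let $u=\sum_Pc_Pu^P\in\mathcal N_s$. Then $\sum_Pc_P\Psi_P$ vanishes near $s$, hence on all of $G$. It follows that $\int(U^{s,t}(q^*)u)(t')\,\omega=0$ for all but finitely many $t'$ near $t$. By continuity, this holds for all $t'$ near $t$. ∎

**The linearized operator.** For $z$ in the interior of $K$ and $\zeta:T\to\mathbb C$, put

$$E(z,\zeta)=\sum_{j=1}^{2d}h_j(z)\,D_j[\zeta].$$

**Lemma B.5.** *For the constant function $\zeta=1$, the operator $E(z,1)$ has rank at least $\nu-1$.*

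*Proof.* Let $V_j$ consist of those $u\in V$ whose entries vanish at every track along which $h_j$ is nonconstant. By Lemma B.3 and (F1), $D_j[1]$ is zero on $V_j$ and induces the identity on $V/V_j$.

We first show that every $V_k$ is invariant under every $D_j[1]$. By (F1), $u\in V_k$ if and only if $h_k$ is bounded on the union of the supports of $u(t)$ over the last regular interval. The same holds with the first regular interval. A cut at a time in one of these intervals can only shrink the supports throughout that interval, so it preserves $V_k$. By (4), $D_j[1]$ is a polynomial in two such cuts.

Regard $V$ as a module over the algebra generated by the $D_j[1]$, and put $V_\ast=\bigcap_jV_j$. By the Jordan–Hölder theorem, each composition factor of $V$ is a composition factor of $V_j$ or of $V/V_j$. So each $D_j[1]$ acts on it as 0 or as the identity.

Since $V/V_\ast$ embeds in $\bigoplus_jV/V_j$, at least one $D_j[1]$ acts as the identity on each composition factor of $V/V_\ast$. All $h_j(z)$ are positive, so $E(z,1)$ acts on that factor as a positive scalar. Thus $E(z,1)$ is invertible on $V/V_\ast$.

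It remains to show that $V_\ast=\mathbb Ce$. If $u\in V_\ast$, only constant tracks carry nonzero entries. By (F2), $u(t)$ is then a function $w$ that does not depend on $t$. Since every wall moves, we can choose two regular times at which the arrangements have no wall in common.

Inside a box, $w$ is locally constant except at points lying on a wall at both times. These points form a finite union of sets of codimension at least two, which cannot disconnect the box. So $w$ is constant on each box. The only bounded box is the interior of $K$, so $w$ is a multiple of $\mathbf 1_K$. ∎

For $u\in V$, define the rational function

$$R_u(z,t)=\sum_v\Omega(u_v)(z-v(t)).$$

For regular $t$, it equals $\Omega_{u(t)}(z)$. Since $V$ is finite-dimensional, the poles of all these summands, for all $u\in V$, lie in one finite union $\Pi$ of hyperplanes in $(z,t)$-space. Put $\zeta_t(\tau)=1/(t-\tau)$.

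**Lemma B.6.** *Let $t$ be regular and $(z,t)\notin\Pi$. Then $R_u(z,t)=0$ for every $u$ in the image of $E(z,\zeta_t)$.*

*Proof.* Let $\dot h_j(v)$ be the slope of $t\mapsto h_j(v(t))$. For every $u'\in V$ and every track $v$,

$$h_j(v(t))\,(D_j[\zeta_t]u')_v=\dot h_j(v)\,u'_v.$$

If $\dot h_j(v)\ne0$, this follows from $h_j(v(t))=\dot h_j(v)(t-\tau_j(v))$. Otherwise both sides are zero. Lemma B.1(a) now gives

$$h_j(z)\,R_{D_j[\zeta_t]u'}(z,t)=\sum_v\dot h_j(v)\,\Omega(u'_v)(z-v(t)).$$

Sum over $j$. The right side vanishes because $\sum_jh_j=d$ is constant. ∎

### B.2 Proof of Theorem 3.5

Let $s$ be regular. The cells of $K$ are bounded chambers, so a rational relation between their probabilities is an element $u\in\mathcal N_s$ with rational coordinates. We show that $u=0$.

Choose one time $t_\kappa$ in each regular interval. For complex coefficients $c=(c_\kappa)$, define

$$A(q,c)=\sum_\kappa c_\kappa\big(U^{t_\kappa,s}(q)\,U^{s,t_\kappa}(q)-\mathrm{id}\big).$$

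By Lemma B.4, $A(q^*,c)$ preserves $\mathcal N_s$. By (5), it annihilates $e$, which is not in $\mathcal N_s$. The induced map on $V/\mathcal N_s$ is therefore not injective, and hence not surjective. Since $u\in\mathcal N_s$, the matrix obtained by appending $u$ as a column satisfies

$$\operatorname{rank}\,[\,A(q^*,c)\mid u\,]\le\nu-1\qquad\text{for all }c. \tag{6}$$

Each $\nu\times\nu$ minor of $[A(q,c)\mid u]$ is a polynomial in $(q,c)$ with rational coefficients. By (6), the coefficient of each monomial in $c$ is a rational polynomial in $q$ that vanishes at $q^*$. The exponents are free, so that polynomial is zero. Hence (6) holds with any $q$ in place of $q^*$.

Fix $z$ in the interior of $K$, and put $q_j=1+\varepsilon h_j(z)$. By (5),

$$\frac{A(q,c)}{2\varepsilon}\to E\Big(z,\sum_\kappa c_\kappa\chi_{s,t_\kappa}\Big)\qquad\text{as }\varepsilon\to0.$$

The rank bound passes to the limit, and the functions $\chi_{s,t_\kappa}$ span all functions on $T$. Therefore

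$$\operatorname{rank}\,[\,E(z,\zeta)\mid u\,]\le\nu-1\qquad\text{for every }\zeta. \tag{7}$$

As $t\to\infty$, we have $t\zeta_t\to1$ on $T$, and so $tE(z,\zeta_t)\to E(z,1)$. By Lemma B.5, $E(z,\zeta_t)$ has rank at least $\nu-1$ for all large $t$. Together with (7), this places $u$ in the image of $E(z,\zeta_t)$.

For $z$ outside finitely many hyperplanes, $(z,t)\notin\Pi$ for all large $t$. Lemma B.6 then gives $R_u(z,t)=0$ for all large $t$. Since $R_u$ is rational and $z$ ranges over an open set, $R_u$ vanishes identically. In particular $\Omega_{u(s)}\equiv0$, and Lemma B.1(b) gives $u=0$. ∎
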